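# The Capacity of Well-Connected Sets for Convex Robots and Its Application to Multi-Robot Path Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-connected set (WCS) is a set of parking positions such that a robot can travel between any two of them while the rest are occupied. We study what fraction of a large workspace a WCS can fill when the robots are translating copies of a convex body, with no grid imposed on positions or paths. In the plane, the best WCS retains between 3/5 and 2/3 of the density of the densest translative packing, and both constants are attained. Hence no convex shape fills more than 2/3 of the area, and only parallelograms reach this value. For every such shape, double rows come within a factor 30/29 of the optimum. In dimension $d$, no convex shape exceeds density $1-1/(2d+1)$, while cubes achieve exactly $1-1/(2d-1)$. Finally, we determine the trade-off between capacity and makespan on an $m\times m$ grid when robots may not cross other parking spots. Every largest WCS has worst-case makespan $\Omega(m^{3/2})$, whereas giving up a fixed fraction $\varepsilon$ of the area permits $O(m/\sqrt{\varepsilon})$, which is optimal.

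## I. Introduction

A garage or warehouse in which parked vehicles never have to make way must reserve some space for movement. Its designer needs to know how much. Guo and Yu [1] formalized this question on graphs as the *largest well-connected set* (LWCS) problem, and their algorithms filled about 63% of a square grid.

A graph, however, fixes in advance where robots may stand and drive. Physical robots can be staggered, nested into one another, or sent along winding aisles, and their shape is itself a design choice. A bound for one graph says nothing about these options.

In this paper we bound the capacity over all layouts, all paths and all convex shapes of translating robots. Let $\delta_w(K)$ be the best density of a WCS of robots of shape $K$ in a large workspace, and let $\delta(K)$ be the density of the densest packing by translates of $K$. We prove three results.

1. **The plane (Theorem IV.1).** Every planar convex body satisfies
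$$\tfrac35\,\delta(K)\le\delta_w(K)\le\tfrac23\,\delta(K),$$
and both constants are best possible. Triangles are the worst shape, with $\delta_w=2/5$. Parallelograms are the best, with $\delta_w=2/3$.

2. **Any dimension (Theorems III.1 and IV.2).** The smallest fraction of space that must stay empty, over all convex shapes, is $1/(2d)+O(1/d^2)$. The inequality behind this holds in any workspace and is sharp when robots only need to vacate their own spots. With a shape-dependent constant, it also covers mixed fleets and rotation.

3. **Capacity against speed (Theorem V.1).** On an $m\times m$ grid, suppose robots avoid all spots but their own. If the capacity may fall $X$ short of $2m^2/3$, where $Cm\le X\le m^2/3$ for a constant $C$, then the best worst-case makespan is $\Theta(m^2/\sqrt X)$.

**Related work.** Well-formed infrastructures were introduced for disk robots in continuous space by Čáp et al. [2]. On graphs, the LWCS problem is essentially the maximum-leaf spanning tree problem [3]. For planar grid storage, the bound 2/3 is known [4].

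For disks, the capacity question is a classical packing problem, studied by Heppes [5] and Blind [6], whose work we cite from memory. Winding double rows, of density $0.5605\ldots$, come from that literature, and for disks our upper bound reduces to Heppes's value $0.5651\ldots$. We claim nothing new for disks. Our planar theorem is a counterpart, under a mobility constraint, of the theorems of Rogers [7] and Fáry [8] on unconstrained packings. Bezdek and Lángi [9] obtained such a counterpart for total separability. In higher dimensions we use an isoperimetric inequality from the theory of volume computation [10], [11], together with perfect Lee codes [12].

Warehouse throughput and its conflict with storage capacity have been explored by search and simulation [13], [14]. Our makespan lower bound follows the idea of Thompson's area–time bounds for circuits [15].

**Organization.** Section II sets up the problem. Section III proves the upper bounds on capacity, and Section IV gives the constructions and the resulting capacity theorems. Section V treats makespan, and Section VI lists what remains open.

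## II. Problem Formulation

### A. Well-Connected Sets of Convex Robots

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body. We write $|\cdot|$ for volume, or for cardinality when the set is finite. A robot at position $x$ occupies $K+x$. Two bodies *overlap* if their interiors meet.

Let $\|\cdot\|$ be the norm with unit ball $B=K-K$. Robots at $x$ and $y$ overlap exactly when $\|x-y\|<1$. Distances refer to this norm unless stated otherwise.

**Definition (Well-Connected Set).** A finite set $P$ of *sites*, at pairwise distance at least 1, is a WCS in a workspace $W$ if any two sites $p,q$ are joined by a path that keeps the robot inside $W$ and stays at distance at least 1 from $P\setminus\{p,q\}$.

This is the condition of [2], and condition (i) of [1]. Our constructions also have one connected system of aisles, which corresponds to condition (ii) of [1].

**Definition (Capacity).** Let $n(L)$ be the largest size of a WCS in a cube of side $L$. The capacity of $K$ is
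$$\delta_w(K)=\limsup_{L\to\infty}\frac{n(L)\,|K|}{L^d}.$$

**Lemma II.1.** After deleting a number of sites bounded in terms of $K$ from a WCS, each remaining site has a path to infinity that stays at distance at least 1 from the other remaining sites.

*Proof.* Choose a site $p_0$ with the largest first coordinate, and take the ray from $p_0$ in the first coordinate direction. Any site within distance 1 of this ray is at bounded distance from $p_0$, so there are boundedly many such sites. Delete them, including $p_0$. Every other site can travel to $p_0$ and then follow the ray. ∎

### B. Known Results

In the plane, write $u\wedge x$ for the determinant and put
$$\Delta=\min\{|u\wedge x|:\|u\|=\|x\|=\|x-u\|=1\},\qquad
\sigma=\tfrac12\min_{\|u\|=1}|B\setminus(B+u)|.$$

By a theorem of Minkowski [16], $\Delta$ is the least determinant of a lattice with no nonzero point in the interior of $B$. By Rogers [7],
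$$\delta(K)=|K|/\Delta .$$
By Fáry [8], $\delta(K)\ge2/3$, with equality exactly for triangles.

Both $\Delta$ and $\sigma$ depend continuously on $B$. Also,
$$|K|\le |B|/4\le\Delta\le|B|/3. \tag{1}$$
The first inequality is Brunn–Minkowski, and the second says $\delta(B/2)\le1$. The third holds because $B$ contains the hexagon with vertices $\pm u,\pm x,\pm(x-u)$.

We also use the following inequality, which holds for every norm [10], [11]. Suppose a convex body of diameter $D$ is partitioned into measurable sets $S_1,S_2,S_3$, with $S_1$ and $S_2$ at distance at least $t$. Then
$$|S_3|\ge\frac{2t}{D}\min(|S_1|,|S_2|). \tag{2}$$

## III. Theoretic Study

### A. A Bound in Every Dimension

Many robots can share the same free space, so the regions they sweep cannot simply be added. We assign to each robot a part of its swept region that no other robot can claim.

**Theorem III.1 (Free Volume).** Fix any norm on $\mathbb R^d$. Let $K_1,\dots,K_n$ be non-overlapping convex bodies in a measurable set $W$, where $K_i$ has diameter $D_i$ and contains a ball of radius $r_i$. Suppose that each $K_i$, with the others fixed, can be moved continuously by isometries of the norm to a position not overlapping its initial one, staying in $W$ and never overlapping another body. Then
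$$|W|\ge\sum_{i=1}^n\Big(1+\frac{r_i}{d\,D_i}\Big)|K_i|.$$

*Proof.* Let $g_i(y)$ be the distance from $y$ to the parked body $K_i$. Fix $i$ and integers $1\le j<J$, and put $t=r_i/J$ and $\rho=1-j/J$.

Let $C$ be the copy of the moving body $i$ shrunk by the factor $\rho$ about the center of its inscribed ball. By convexity, the ball of radius $jt$ about any point of $C$ lies in the moving body. Hence, throughout the motion,
$$g_l\ge jt\quad\text{on } C\text{, for every } l\ne i. \tag{3}$$
For the same reason, $g_i\ge jt$ on $C$ at the end of the motion.

Partition $C$ into
$$S_1=C\cap\{g_i\le(j-1)t\},\qquad S_2=C\cap\{g_i\ge jt\},$$
and the remainder $S_3$. Initially $S_1=C$, and finally $S_2=C$. The volumes vary continuously, so $|S_1|=|S_2|$ at some moment. Let $E_{ij}$ be the set $S_3$ at that moment.

Since $g_i$ is 1-Lipschitz, (2) gives $|E_{ij}|\ge \frac{t}{\rho D_i}(|C|-|E_{ij}|)$. Therefore
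$$|E_{ij}|\ge\frac{t\rho^d}{\rho D_i+t}\,|K_i|. \tag{4}$$

On $E_{ij}$ we have $(j-1)t<g_i<jt$. Together with (3), this shows that the points of $E_{ij}$ lie outside all parked bodies and have $K_i$ as their unique nearest one. The sets $E_{ij}$ are therefore pairwise disjoint, and they lie in $W$.

As $J\to\infty$, the sum over $j$ of the right side of (4) tends to
$$\frac{r_i|K_i|}{D_i}\int_0^1\rho^{d-1}\,d\rho=\frac{r_i|K_i|}{d\,D_i}.$$
Adding the volumes of the parked bodies completes the proof. ∎

With the Euclidean norm, the theorem allows rotation. For a centrally symmetric body measured in its own norm, $r_i/D_i=1/2$, so the density is at most $2d/(2d+1)$.

This value is attained asymptotically. Fill $\mathbb Z^d$ with unit cubes and remove those with $\sum_k kx_k\equiv0\pmod{2d+1}$, as in [12]. Every remaining cube can slide into an adjacent vacancy.

**Corollary III.1.** Every convex body $K\subset\mathbb R^d$ satisfies $\delta_w(K)\le 2d/(2d+1)$.

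*Proof.* Apply Lemma II.1 and replace $K$ by $B/2$. This preserves the overlap relation, and $|B/2|\ge|K|$ by Brunn–Minkowski. Stop each path when it first reaches distance 1 from its site. All motions then take place in a cube of side $L+O(1)$, to which Theorem III.1 applies. ∎

### B. A Sharp Bound in the Plane

Corollary III.1 uses only that a robot can leave its own spot. In the plane we can also exploit the fact that it can leave the lot.

Call $B$ *regular* if it is strictly convex with smooth boundary.

**Lemma III.1.** Let $B$ be regular.

(a) A triangle with sides of length at least 1, whose vertices lie on a circle of the norm of radius $R\le1$, has area at least $\Delta/2$.

(b) If $u,w$ are unit vectors with $\|u+w\|\ge1$ and $\|u-w\|\ge1$, then $|u\wedge w|\ge\Delta$.

*Proof.* Given a unit vector $u$, choose a unit vector $x$ with $\|x-u\|=1$. Use linear coordinates in which $u=(1,0)$ and $x=(\frac12,1)$. Since $|u\wedge x|\ge\Delta$, every vector $w$ of height at least 1 has $|u\wedge w|\ge\Delta$.

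Let $r(\eta)$ be the right endpoint of $B$ at height $\eta$. This function is strictly concave, with $r(0)=1$ and $r(\pm1)=\frac12$. Consequently:

- $r(\eta)\le1+|\eta|/2$, and $r$ has slope at most $\frac12$ for $\eta\ge0$;
- $r(\eta)\ge1-|\eta|/2$ for $|\eta|\le1$, strictly if $0<|\eta|<1$.

The mirrored statements hold for the left endpoint.

(a) Shrink the triangle until its shortest side has length 1, and take this side to be $[0,u]$. Suppose the third vertex $z$ has height $\beta\in(0,1)$. Let $\eta$ be the height of the circle's center. The chord $[0,u]$ has length $1\ge R$, so $|\eta|\le R$.

At height $\beta$, the right endpoint of the circle is
$$1+R\Big[r\Big(\frac{\beta-\eta}{R}\Big)-r\Big(\frac{-\eta}{R}\Big)\Big].$$
This is at most $1+(|\beta-\eta|+\eta)/2$ if $\eta\ge0$, and at most $1+\beta/2$ if $\eta<0$. In both cases it is at most $2-\beta/2$. Likewise, the left endpoint is at least $-1+\beta/2$.

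The interiors of $B$ and $B+u$ cover this whole interval at height $\beta$. So $z$ is at distance less than 1 from $0$ or $u$, a contradiction. Hence $\beta\ge1$.

(b) We may assume that $w$ has height $\eta\ge0$. Suppose $\eta<1$. If $w$ is the right endpoint of its chord, then $w-u=(r(\eta)-1,\eta)$ with $|r(\eta)-1|\le\eta/2<1-\eta/2$, so $\|w-u\|<1$. If $w$ is the left endpoint, then similarly $\|w+u\|<1$. Hence $\eta\ge1$. ∎

**Lemma III.2.** Let $B$ be regular, and let $x,x'$ be unit vectors with $1\le\|x-x'\|<2$. Let $e$ be the area of the triangle $0xx'$, and $s$ the area of the smaller sector of $B$ between $x$ and $x'$. Then
$$s+e\ge\sigma\ge\Delta
\qquad\text{and}\qquad
s+e-\frac\Delta2\ge\Big(1-\frac{\Delta}{|B|}\Big)s .$$

*Proof.* Put $u=x-x'$. On each line parallel to $u$, the length of $B\setminus(B+u)$ is the smaller of the length of $u$ and the length of the chord of $B$. The chords between $[x',x]$ and $[-x,-x']$ are at least as long as $u$, and the others are shorter. Thus
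$$\tfrac12|B\setminus(B+u)|=2e+(s-e)=s+e. \tag{5}$$
The left side does not increase when $u$ is shortened, so $s+e\ge\sigma$. If $\|u\|=1$, then $s\ge e\ge\Delta/2$. Every unit vector $u$ arises in this way, so $\sigma\ge\Delta$.

The remaining inequality is equivalent to $e\ge(\Delta/|B|)\,s'$, where $s'=|B|/2-s$ is the area of the sector between $x$ and $-x'$. If $\|x+x'\|\ge1$, it follows from Lemma III.1(b).

Otherwise, the point $y_t=(1-t)x-tx'$ has norm at least $\max(t,1-t)$ for $t\in[0,1]$. Then
$$s'=e\int_0^1\|y_t\|^{-2}\,dt\le2e,$$
and (1) finishes the proof. ∎

**Theorem III.2 (Planar Upper Bound).** Every planar convex body satisfies
$$\delta_w(K)\le\frac{|K|}{\sigma+\Delta/2}\le\frac23\,\delta(K).$$

*Proof.* The second inequality is $\sigma\ge\Delta$, which extends to all $B$ by continuity. For the first, take $n$ sites with paths to infinity as in Lemma II.1.

By continuity, we may replace $B$ by a regular symmetric body contained in its interior. Each path then has distance strictly greater than 1 from the other sites.

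We use standard properties of Voronoi diagrams in a regular norm [17]. The bisector of $p,q$ is a smooth curve meeting each line parallel to $pq$ once. Three sites have at most one equidistant point. Cells are star-shaped about their sites, and the cells at a Voronoi vertex have the same cyclic order as their sites.

After shrinking $B$ slightly, no two sites are at distance exactly 2, and no point is at distance exactly 1 from three sites. The set $U=P+B$ lies in a square of side $L+O(1)$, so it suffices to show
$$|U|\ge n(\sigma+\Delta/2). \tag{6}$$

The boundary of $U$ consists of disjoint simple closed curves. Each is either the outer curve of a component or the curve of a hole. Let $\chi$ be the number of outer curves minus the number of holes.

These curves consist of arcs of unit circles, which meet at *corners*. For a corner $v$ on the circles about $p$ and $q$, let $e_v,s_v$ be the quantities of Lemma III.2 for the vectors $v-p$ and $v-q$. Let $c$ be the number of corners.

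*Step 1: area.* The Voronoi diagram divides $U$ into $n$ cells $C_p$, each a topological disk, and
$$|C_p|=\tfrac12\oint_{\partial C_p}(y-p)\wedge dy .$$
An arc of $\partial U$ contributes the area of its sector. A Voronoi edge from $v'$ to $v$, with $C_p$ on its left and $C_q$ on its right, contributes in total
$$\tfrac12(q-p)\wedge(v-v')=[p,q,v]+[q,p,v'],$$
where brackets denote signed triangle areas.

Collect these terms by endpoint. A corner $v$ receives $e_v$. A Voronoi vertex inside $U$ with $k$ nearest sites receives the area of the convex $k$-gon on those sites. This polygon splits into $k-2$ triangles, each of area at least $\Delta/2$ by Lemma III.1(a). If $\tau$ is the total number of these triangles, then
$$|U|\ge\sum_{\text{arcs}}\text{sector area}+\sum_v e_v+\frac{\tau\Delta}2. \tag{7}$$

*Step 2: turning.* Traverse a boundary curve with $U$ on the left. Along an arc about $p$, the unit vector $y-p$ turns counterclockwise. At a corner $v$ it jumps clockwise across a sector of area $s_v$.

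The outward normal makes one net turn, positive on an outer curve and negative on a hole. Since $B$ is regular, so does this unit vector. Hence, on each curve,
$$\sum_{\text{arcs}}\text{sector area}-\sum_v s_v=\pm|B|. \tag{8}$$
In particular, $\sum_v s_v\ge|B|$ around each hole.

*Step 3: counting.* The subdivision of $U$ has $n$ faces and $(c+\sum k)/2$ interior edges, the sum running over the Voronoi vertices inside $U$. Boundary arcs and corners cancel in Euler's formula, which gives $\tau+c=2(n-\chi)$. Substituting this and (8) into (7) yields
$$|U|\ge n\Delta+\sum_v\Big(s_v+e_v-\frac\Delta2\Big)+(|B|-\Delta)\chi. \tag{9}$$

We evaluate the last two terms one curve at a time. By Lemma III.2, the corners of a hole contribute at least
$$\Big(1-\frac\Delta{|B|}\Big)\sum_v s_v\ge|B|-\Delta .$$
So each hole contributes a nonnegative amount overall.

An outer curve contributes at least $\sigma-\Delta/2$ per arc. If it has corners, it has one per arc, and Lemma III.2 applies. If it is a full circle, it contributes $|B|-\Delta\ge\sigma-\Delta/2$.

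Finally, each site $p$ owns an arc of an outer curve. Indeed, the last point of its path at distance 1 from $p$ borders the unbounded component of the complement of $U$. There are thus at least $n$ outer arcs, and (9) gives (6). ∎

## IV. Constructing Well-Connected Sets

### A. Double Rows

A layout that is valid for a larger unit ball is also valid for $B$. Approximating from outside, which adds an arbitrarily small clearance, we may assume that $B$ is regular.

Fix a unit vector $u$, and choose area-preserving coordinates with $u=(1,0)$. Let $\ell(\eta)$ be the length of the chord of $B$ at height $\eta$. This function is concave, with $\ell(0)=2$. Define $0<a<b<h$ by
$$\ell(a)=1,\qquad \ell(b)=\tfrac12,\qquad\ell(h)=0 .$$
Concavity gives $h\le2a$ and $h\le2b-a$, and hence $2h\le a+2b$.

Let $[x-u,x]$ be the chord of $B$ at height $a$, and let $[z-u,z]$ be the chord of $2B$ at height $2b$. The *double-row layout* consists of the rows
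$$R_{2k}=k(x+z)+\mathbb Zu,\qquad R_{2k+1}=R_{2k}+z\qquad(k\in\mathbb Z).$$
It uses area $a/2+b$ per site.

**Proposition IV.1.** In a large square, the sites of this layout that lie outside a boundary margin of constant width form a WCS.

*Proof.* Translations and the symmetry $y\mapsto z-y$ take any site to $0\in R_0$, so we consider this site.

By the choice of $x$, it has distance at least 1 from $R_{-1}=-x+\mathbb Zu$. By the choice of $z$, it has distance at least 2 from $R_1$. All further rows differ from it in height by at least $a+2b\ge2h$, so they are also at distance at least 2. A path inside $R_0+B$ therefore only has to be checked against $R_0$ and $R_{-1}$.

The upper arc of $\partial B$ from $x$ to $x-u$, together with its translates by $\mathbb Zu$, forms an unbounded curve, the *aisle*. It keeps distance at least 1 from $R_0$ because $\ell\le1$ above height $a$. It keeps distance at least 1 from $R_{-1}$ because $h\le2a$.

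To reach the aisle, consider the inscribed hexagon with consecutive vertices $u,\ x,\ x-u,\ -u,\dots$. At each vertex, take the tangent functional with value 1 there. Its values at the two neighboring vertices sum to 1 and are each less than 1, so both are positive.

Let $v$ be the upward unit vector annihilated by the functional at $u$. That functional is positive at $x$ and negative at $x-u$. So $v$ is a positive combination of $x$ and $x-u$, and it lies on the aisle. For $t\in[0,1]$ and integers $j\ge0$, the functionals at $u$, $x$ and $x-u$ give, respectively,
$$\|tv\pm ju\|\ge j,\qquad\|tv+x+ju\|\ge1,\qquad\|tv+(x-u)-ju\|\ge1 .$$
The segment from $0$ to $v$ is therefore collision-free. A ring road in the margin joins all the aisles. ∎

**Proposition IV.2.** For a suitable direction $u$, the area per site is at most
$$\omega=\min\big(\tfrac53\Delta,\ \tfrac32\sigma\big).$$

*Proof.* First take $u$ attaining $\sigma$. By concavity,
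$$\sigma=\int_0^h\min(\ell,1)\,d\eta\ge a+\tfrac34(b-a).$$
Hence $a/2+b\le\frac43\sigma+a/6\le\frac32\sigma$.

Next take a hexagon $u_1,\dots,u_6$ inscribed in $B$ with $u_{j-1}+u_{j+1}=u_j$ and $u_j\wedge u_{j+1}=\Delta$. Let $\lambda_j\in(0,1)$ be the value at $u_{j+1}$ of the tangent functional at $u_j$.

The tangents at $u_j$ and $u_{j+1}$ meet at the point $\alpha u_j+\beta u_{j+1}$, where
$$\alpha+\lambda_j\beta=1,\qquad(1-\lambda_{j+1})\alpha+\beta=1 .$$
Write $\alpha+\beta=1+t_j$. Solving gives
$$\frac1{t_j}=\frac1{\lambda_{j+1}}+\frac1{1-\lambda_j}-1 .$$
Since $1/\lambda+1/(1-\lambda)\ge4$, the average of $1/t_j$ is at least 3. So $t_j\le\frac13$ for some $j$.

Take $u$ parallel to the side $[u_j,u_{j+1}]$, so that $a=\Delta$. The cap of $B$ above this side lies in a triangle of base 1 and height $t_j\Delta$. Thus $b\le(1+t_j/2)\Delta\le\frac76\Delta$, and $a/2+b\le\frac53\Delta$. ∎

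**Theorem IV.1 (Planar Capacity).** For translating robots of any planar convex shape $K$:

(i) $\frac35\delta(K)\le\delta_w(K)\le\frac23\delta(K)$. Equality holds on the left for triangles and regular hexagons, and on the right for parallelograms.

(ii) $\frac25\le\delta_w(K)\le\frac23$. The minimum is attained only by triangles, and the maximum only by parallelograms.

(iii) The supremum of the densities of double-row layouts is at least $\frac{29}{30}\delta_w(K)$.

*Proof.* Theorem III.2 and Propositions IV.1 and IV.2 give
$$\frac{|K|}{\omega}\le\delta_w(K)\le\frac{|K|}{\sigma+\Delta/2}.$$
This yields the inequalities in (i). Part (iii) follows from $\sigma+\Delta/2\ge(\frac23+\frac3{10})\,\omega=\frac{29}{30}\,\omega$.

For a parallelogram, $\sigma=\Delta=|K|$, so both bounds equal $2/3$.

For a triangle or a regular hexagon, $B$ is a regular hexagon after a linear map, and $|B|=4\Delta$. Given a unit vector $u$, let $x$ and $x'$ be its rotations by $60^\circ$ and $120^\circ$. Then $x-x'=u$, and the chord computation (5) applies with $s=|B|/6$ and $e\ge\Delta/2$. Hence $\sigma\ge\frac76\Delta$, and both bounds equal $\frac35\delta(K)$.

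The lower half of (ii) now follows from Fáry's theorem.

For the upper half, every chord of $B$ has length $\ell\le2$, so $\min(\ell,1)\ge\ell/2$ and $\sigma\ge|B|/4$. Equality forces almost all chords in some direction to have length 2. Then $B$ is a parallelogram, and so is $K$. For any other $K$, (1) gives $\sigma+\Delta/2>\frac38|B|\ge\frac32|K|$. ∎

### B. Higher Dimensions

**Theorem IV.2.** For $d\ge2$, the cube has capacity $(2d-2)/(2d-1)$. Consequently,
$$1-\frac1{2d-1}\ \le\ \sup_K\delta_w(K)\ \le\ 1-\frac1{2d+1},$$
where $K$ ranges over all convex bodies in $\mathbb R^d$.

*Proof.* In a box of unit cells, leave empty one layer $x_d=\text{const}$ and all cells with $\sum_{k<d}kx_k\equiv0\pmod{2d-1}$. The empty cells are connected, and every other cell shares a facet with one of them. This gives the lower bound.

Conversely, take sites for unit cubes with paths as in Lemma II.1. Dilate the sites and paths by $1+\varepsilon$. Then perturb them so that the sites lie in the interiors of unit grid cells, and the paths are polygonal and change cells only through facets. Two points in one cell are at distance at most 1. So the sites occupy distinct cells, and no path enters the cell of another site.

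Enclose the sites in a box of side $(1+\varepsilon)L+O(1)$ whose outer layer is empty. Let $A$ be the connected set of empty cells of the box containing that layer. Every occupied cell is adjacent to $A$, and $A$ has at least $|A|-1$ internal adjacencies. Hence
$$n\le 2d|A|-2(|A|-1).$$
Since $n+|A|$ is at most the volume of the box, letting $L\to\infty$ and then $\varepsilon\to0$ gives the capacity of the cube. The last inequality of the theorem is Corollary III.1. ∎

## V. Applications in Multi-Robot Navigation

By Theorem IV.1, no convex shape or off-grid layout achieves a higher limiting density than squares on a grid. We now ask how quickly robots can be routed near that limit.

Let $G=(V,E)$ be the 4-connected $m\times m$ grid. As in [1], a set of spots $M\subset V$ is a WCS if $A=V\setminus M$ is connected and any two spots are joined by a path avoiding the other spots.

An *instance* gives each robot a start and a goal in $M$, all distinct. A robot may occupy only its start, its goal and vertices of $A$. In each step it waits or crosses an edge, and no two robots may use the same vertex or edge at once. Let $T(M)$ be the optimal makespan of the worst instance on $M$.

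**Theorem V.1 (Capacity and Makespan).** There is a constant $C$ such that, whenever $Cm\le X\le m^2/3$,
$$\min\Big\{T(M): M\text{ is a WCS},\ |M|\ge\tfrac23m^2-X\Big\}=\Theta\Big(\frac{m^2}{\sqrt X}\Big).$$
In particular, every LWCS has $T(M)=\Omega(m^{3/2})$.

*Proof. Lower bound.* Let $H$ consist of the edges with an endpoint in $A$. Since $|M|>5$, every spot has a neighbor in $A$ [1, Proposition III.2], so $H$ is connected and spans $V$.

Degrees are at most 4, and at least $|A|-1$ edges lie inside $A$. So $H$ has at most $3|A|+1$ edges, and its cycle rank is at most $3|A|+2-m^2\le3X+2$.

Deleting leaves and suppressing vertices of degree 2 leaves a planar multigraph with $O(X)$ vertices. Thus $H$ has treewidth $O(\sqrt X)$. It follows that there is a set $Z$ of $O(\sqrt X)$ vertices such that each component of $H-Z$ contains at most $|M|/2$ spots [18].

For large $m$ we have $|Z|\le|M|/4$, so the components can be split into two groups with at least $|M|/4$ spots each. Greedily form at least $|M|/4-4$ disjoint start–goal pairs across the groups, with the two spots of each pair non-adjacent in $G$. Each of these robots must visit $Z$, which holds at most $|Z|$ robots at a time. Hence $T(M)=\Omega(m^2/\sqrt X)$.

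*Layout.* Fix an integer $1\le k\le m/6$ and put $\mu=2\lfloor m/6\rfloor$. Cover the grid by a $\mu\times\mu$ array of $3\times3$ blocks, leaving a strip of bounded width along the top and right. The lower-left $k\times k$ blocks form the *core*.

Split $\{k+1,\dots,\mu\}$ into consecutive intervals $I_k<\dots<I_1$, each of odd length $O(\mu/k)$. For $1\le i\le k$, define *loop* $i$ as the following path of blocks.

1. It leaves the core along row $i$ and runs to $(\min I_i,\,i)$.
2. For each $j\in I_i$ in increasing order, it traverses the L-shaped path through $(j,i)$, $(j,j)$, $(i+1,j)$, in alternating directions.
3. From $(i+1,\max I_i)$ it steps left and descends column $i$ to the core.

The loops partition the blocks outside the core. Indeed, a block $(x,y)$ with $\max(x,y)\in I_i$ belongs to the first part of loop $y$ if $y<i$, to the last part of loop $x$ if $x\le i$, and to the middle part of loop $i$ otherwise. Each loop has length $O(m^2/k)$, and there are $O(m)$ turns in total.

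Run an aisle through the block centers of each loop. In every loop block that is crossed straight, put the six cells off the aisle into $M$. Each spot adjoins an aisle. The remaining cells are connected, since the leftover strip touches the turning block $(\mu,\mu)$. So $M$ is a WCS, and
$$|M|\ge\tfrac23m^2-O(m+k^2).$$

*Schedule.* Represent each robot by an edge from its source loop to its target loop in a bipartite multigraph. The maximum degree is $O(m^2/k)$. By König's edge-coloring theorem, we can give each robot an even *slot* $s$ from a range of length $O(m^2/k)$, with distinct slots for robots sharing a source loop or a target loop.

A robot traveling from loop $i$ to loop $j$ waits at its start and then moves in two phases.

- *Inbound.* It steps onto loop $i$, follows it to the core, and descends grid column $3i-1$ to grid row $3j-1$. Its departure is timed so that it reaches each core cell $(x,y)$ on this route at time $s+x-y$.
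- *Outbound.* It waits one step, moves right along that row, follows loop $j$, and steps into its goal.

Shifting all slots by an even number of order $m^2/k$ makes every departure time nonnegative.

For a robot at a cell $(x,y)\in A$ at time $t$, the number $t+x+y$ is even when inbound and odd when outbound. Robots in different phases therefore never meet. Two inbound robots could meet only if they had the same source loop and slot, and two outbound robots only if they had the same target loop and slot. Every edge is used in one direction only. The plan is thus collision-free, with makespan $O(m^2/k)$.

Taking $k$ to be a small constant multiple of $\sqrt X$ proves the upper bound. Taking $k=1$ shows that every LWCS has at least $\frac23m^2-Cm$ spots, and the lower bound then gives the last claim. ∎

## VI. Conclusions

For translating convex robots in a large planar lot, well-connectedness costs between one third and two fifths of the packing capacity, and both extremes occur. In dimension $d$, the best shapes must leave about a $1/(2d)$ fraction of space empty. On grids where robots avoid other spots, maximum capacity makes routing polynomially slower than a slightly smaller layout allows.

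Two gaps remain. For a general planar shape we determine $\delta_w(K)$ only within a factor 30/29, and we do not know whether double rows are always optimal. For $d\ge3$ we do not know whether cubes are exactly optimal; in three dimensions the best capacity lies between 4/5 and 6/7. Theorem III.1 is our only result that covers rotation, and sharp capacity bounds for rotating vehicles are a natural next problem.
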